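# BACKWARD STEPWISE SELECTION OF GAUSSIAN CONCENTRATION GRAPHS CAN NEED QUADRATICALLY MANY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that every nonzero partial correlation of a $p$-variate normal distribution has modulus at least $\Lambda$. Thresholding the sample partial correlations, as in the SIN method of Drton and Perlman, recovers the concentration graph from $p+O(\Lambda^{-2}\ln p)$ observations. One might hope to do better by deleting the least significant edge and refitting. We show that, in the worst case over covariance matrices, unrestricted backward stepwise selection is far worse. For $\Lambda$ below a fixed negative power of $\ln p$, the sample size from which it is reliable is $p^2/\Lambda^2$ up to logarithmic factors, even if an oracle tells it when to stop. For $\Lambda\le p^{-4}$ the order is exactly $p^2/\Lambda^2$. To control the overall error rate for incorrect edge inclusion in large samples, its tests need critical values of exact order $p^2$, against $\ln p$ for SIN. The examples behind the lower bounds are ill-conditioned.

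*Key words and phrases.* Graphical model selection, concentration graphs, backward elimination, overall error rate, sample size, lower bounds.

## 1. INTRODUCTION

Let $Y^{(1)},\dots,Y^{(n+1)}$ be i.i.d. observations from $\mathcal N_p(\mu,\Sigma)$, where $\Sigma$ is nonsingular and $n\ge p$. Let $W$ be their sample covariance matrix with divisor $n$. The *concentration graph* $G$ joins $k$ and $l$ iff the partial correlation $\rho^{kl}$ is nonzero. We call the other pairs *null*. Write $\mathcal S(\Lambda)$ for the set of all $\Sigma$ whose nonzero partial correlations have modulus at least $\Lambda$. Throughout, $C$ denotes absolute constants that may change from line to line.

The SIN method of Drton and Perlman [5] thresholds the sample partial correlations $r^{kl}$. Each $r^{kl}$ is distributed as an ordinary sample correlation on $n-p+2$ degrees of freedom. By the usual tail bound, the threshold $\Lambda/2$ therefore yields $G$ with probability at least $1-\beta$, for every $\Sigma\in\mathcal S(\Lambda)$, once

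$$n\ge p+C\Lambda^{-2}\ln(p/\beta) \tag{1.1}$$

(compare [5, (2.22)]). No condition on the eigenvalues of $\Sigma$ is involved.

The tests gain power when some edges are known to be absent [5, §5]. This suggests improving on (1.1) by treating deleted edges as known to be absent, which is the idea of *backward stepwise selection* (Wermuth [14], Edwards [7, §6.1]). For a graph $H$ and an edge $e$ of $H$, put

$$\operatorname{dev}(H)\equiv n\min_K\{\operatorname{tr}(KW)-\ln\det(KW)-p\},\qquad \Delta_e(H)\equiv\operatorname{dev}(H-e)-\operatorname{dev}(H). \tag{1.2}$$

Here $K$ ranges over the positive definite matrices that vanish at the non-edges of $H$. Apart from a factor $(n+1)/n$, $\Delta_e(H)$ is the likelihood ratio statistic for $e$.

Start from the complete graph $H_0$, and obtain $H_{t+1}$ by deleting an edge that minimizes $\Delta_e(H_t)$. We call this minimum the *cost* of the step, and $H_0\supset H_1\supset\cdots$ the *backward path*. With critical value $c$, the selected graph $\tilde G_c$ is the first one at which the cost exceeds $c$, or the empty graph if there is none. This is the unrestricted procedure of the MIM package, with which SIN is compared in [5].

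Edwards [7, pp. 158, 172] regarded the overall error properties of this procedure as unclear and apparently intractable. Drton and Perlman [6, §§1, 3.1] make the same point about error rates, while allowing that sequential procedures may have greater power. In regression, inflated error rates have been seen in simulations (Mundry and Nunn [11]), and early false selections by forward methods have been analyzed by Su [12]. Positive results for greedy searches assume small noise (Couvreur and Bresler [3]) or restricted eigenvalues (Johnson, Jalali, and Ravikumar [9]).

The closest lower bound known to us is that of Berk et al. [1]. They construct regression designs in which a search for the most significant submodel inflates a null $\chi^2_1$ statistic to order $p$. We borrow their idea of accumulating noise through data-dependent choices. Here the choices must be made by a procedure that seeks the *least* significant edge, and order $p^2$ must be reached with only $p$ variables.

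In the present paper we prove the following three statements. Put $\omega\equiv(\ln p)^{120}$. "With high probability" means with probability $1-o(1)$ as $p\to\infty$, uniformly in the permitted $n$ and $\Lambda$.

**(A)** *If $n\ge Cp^2/(\beta\Lambda^2)$ and $\Sigma\in\mathcal S(\Lambda)$, then with probability at least $1-\beta$ we have $\tilde G_c=G$ for all $c\in[2p^2/\beta,\ n\Lambda^2/8]$.*

**(B)** *If $p^2\omega^3\le n\le p^2/(\omega\Lambda)^2$, there is a $\Sigma\in\mathcal S(\Lambda)$ for which, with high probability, $G$ is not on the backward path. There is also a $\Sigma\in\mathcal S(1/\omega)$ such that for every $n\ge p^2\omega^3$, with high probability, $\tilde G_c\supsetneq G$ for all $c\le p^2/\omega^2$.*

**(C)** *If $p^9\le n\le p^2/(60\Lambda^2)$, there is a $\Sigma\in\mathcal S(\Lambda)$ for which, with high probability, $G$ is not on the backward path. There is also a $\Sigma\in\mathcal S(0.3)$ such that for every $n\ge p^9$, with high probability, $\tilde G_c\supsetneq G$ for all $c\le p^2/50$.*

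Statement (A) is elementary. It shows that (B), our main result, is sharp up to logarithms, and that (C) is sharp up to constants. All three concern the exact likelihood ratio statistics at finite sample sizes.

In Section 2 we describe the fitted models geometrically and prove (A). In Section 3 we construct two examples and reduce (B) and (C) to the existence of one expensive step. That step is found in Sections 4 and 5. Consequences for significance levels, BIC, and sample sizes are drawn in Section 6, and Section 7 concludes.

## 2. METHODOLOGY

Write $\Sigma^{-1}=U^tU$, where $U$ is square with columns $u_1,\dots,u_p$. Put

$$S\equiv UWU^t,\qquad Z\equiv\sqrt n\,(I-S).$$

Then $nS$ is a standard Wishart matrix with $n$ degrees of freedom, whatever $\Sigma$ is. On symmetric matrices we use the inner product $\langle X,X'\rangle\equiv\frac12\operatorname{tr}(XX')$, with norm $|\cdot|$ and orthogonal projections $P_L$.

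For a pair $e=kl$ let $\varphi_e\equiv u_ku_l^t+u_lu_k^t$. The $kl$-th entry of $K=U^tQU$ is $\langle Q,\varphi_e\rangle$. Hence $\operatorname{dev}(H)$ is the minimum of

$$F(Q)\equiv n\{\operatorname{tr}(QS)-\ln\det(QS)-p\}$$

over the positive definite $Q$ in

$$L_H\equiv\{Q:\langle Q,\varphi_e\rangle=0\text{ for all }e\notin H\}.$$

Note that $I\in L_H$ iff $H\supseteq G$. For small symmetric $E$,

$$g(E)\equiv\operatorname{tr}E-\ln\det(I+E)=(1+O(|E|))\,|E|^2. \tag{2.1}$$

We first prove (A). Since $\mathrm E|Z|^2=p(p+1)/2$, we have $|Z|^2\le p^2/\beta$ with probability at least $1-\beta$. On this event,

$$\operatorname{dev}(G)\le F(I)=n\,g(S-I)\le2|Z|^2. \tag{2.2}$$

So in any $H\supseteq G$, a null pair has $\Delta_e(H)\le2|Z|^2$.

Next, $-r^{kl}$ is the cosine between $u_k$ and $u_l$ in the inner product given by $S^{-1}$. If $n\Lambda^2\ge C|Z|^2$, then $S^{-1}$ is within $\Lambda/10$ of $I$ in operator norm, so $|r^{kl}|\ge\Lambda/2$ for every edge $e=kl$ of $G$. Since $\operatorname{dev}(H_0-e)=-n\ln(1-(r^{kl})^2)$ (see [10, Ch. 5]), such an edge has

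$$\Delta_e(H)\ge\operatorname{dev}(H_0-e)-\operatorname{dev}(G)\ge n\Lambda^2/4-2|Z|^2>n\Lambda^2/8. \tag{2.3}$$

Thus the path deletes exactly the null pairs first, and (A) follows.

For the lower bounds we need finer information. Put $\ell\equiv\ln p$ and $\varepsilon\equiv p/\sqrt n$. From now on $p$ is large and $\varepsilon=o(1)$.

Write $S=n^{-1}\sum_s\xi_s\xi_s^t$ with standard normal vectors $\xi_s$. Given their $i$-th coordinates, the off-diagonal entries in row $i$ of $Z$ are i.i.d. $\mathcal N(0,S_{ii})$. Also, the singular values of an $n\times p$ standard normal matrix lie within $\sqrt p+s$ of $\sqrt n$ with probability at least $1-2\exp(-s^2/2)$ [4]. Hence, with high probability,

$$|Z|\le p,\qquad\|Z\|_{\rm op}\le C\sqrt p,\qquad\max_{i,j}|Z_{ij}|\le\ell. \tag{2.4}$$

We assume (2.4) henceforth.

Let $H\supseteq G$, and write the minimizer as $Q_H=I+X_H/\sqrt n$. The convex function

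$$F(I+X/\sqrt n)-F(I)=-2\langle X,Z\rangle+n\,g(X/\sqrt n)$$

is positive on the sphere $|X|=3p$, so $|X_H|\le3p$.

The likelihood equation says that $S-Q_H^{-1}\perp L_H$. For positive definite $Q'\in L_H$ it gives $F(Q')-F(Q_H)=n\,g(Q_H^{-1/2}Q'Q_H^{-1/2}-I)$. Therefore

$$F(I+X'/\sqrt n)-F(Q_H)=(1+O(\varepsilon))\,|X'-X_H|^2\qquad(X'\in L_H,\ |X'|\le10p). \tag{2.5}$$

Minimizing over $X'\in L_{H-e}$, we find for a null pair $e\in H$ that

$$\sqrt{\Delta_e(H)}=(1+O(\varepsilon))\,\frac{|\langle X_H,P_{L_H}\varphi_e\rangle|}{|P_{L_H}\varphi_e|}. \tag{2.6}$$

The likelihood equation can also be written as

$$X_H=P_{L_H}(Z+R_H),\qquad R_H\equiv X_H-\sqrt n\,(I-Q_H^{-1}). \tag{2.7}$$

The map taking $X_H$ to $R_H$ vanishes at $0$ and has derivative $Y\mapsto Y-Q^{-1}YQ^{-1}$. It is therefore $C\varepsilon$-Lipschitz on the ball $|X|\le3p$. Moreover $R_{H_0}=Z^2S^{-1}/\sqrt n$. With (2.4) and (2.5) this yields, for $H\supseteq H'\supseteq G$,

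$$|R_H|\le C\varepsilon p,\qquad|R_{H_0}|\le C\varepsilon\sqrt p,\qquad|R_{H'}-R_H|^2\le C\varepsilon^2\{\operatorname{dev}(H')-\operatorname{dev}(H)\}. \tag{2.8}$$

## 3. EXAMPLES

Both examples come from one construction. Take integers $d\le m$ and the standard basis $b_0,b_1,\dots,b_m,b',b''$ of $\mathbb R^{m+3}$. For each $j\in\{1,\dots,m\}$ take a finite nonempty set $\Gamma_j$ of nonzero numbers, no two of which have product $-1$. Let $v_1,\dots,v_p$ list the vectors

$$b_i\ \ (0\le i\le d),\qquad b_j-\gamma b_0\ \ (1\le j\le m,\ \gamma\in\Gamma_j),\qquad b',\qquad\Lambda b'+\sqrt{1-\Lambda^2}\,b'',$$

with $b_0$ repeated as often as needed to make $p$ vectors.

Choose $m+3$ of them that form a basis, and for these put $u_k=(v_k,0)\in\mathbb R^p$. For the others put $u_k=(v_k,\delta f_k)$, where the $f_k$ are the distinct standard basis vectors of $\mathbb R^{p-m-3}$ and $\delta>0$ is small. This defines $U$ and $\Sigma$.

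A pair is null iff its vectors $v_k,v_l$ are orthogonal, and $|\rho^{kl}|\to|\cos(v_k,v_l)|$ as $\delta\to0$. The last two vectors give an isolated edge $e_*$ of strength $\Lambda$.

**Example 3.1** (Fine grids). Put $q\equiv\ell^{12}$, so that $\omega=q^{10}$. Let $m=d=\lfloor p/q^9\rfloor$ and $\Lambda\le1/\omega$. All grids are restricted to moduli in $[q^{-2},q^2]$.

- For $j\le d/q$, let $\Gamma_j$ consist of the numbers $\exp(k\theta_j)$, $k\in\mathbb Z$, where $\theta_j\equiv q^{-8}j/d$.
- For $j>d/q$, let $\Gamma_j\equiv\Gamma$ consist of the numbers $\exp(k\theta)$ and $-\exp((k+\frac12)\theta)$, $k\in\mathbb Z$, where $\theta\equiv q^{-3}$.

There are $O(dq^8\ell\ln q)=o(p)$ distinct vectors. Within each grid $|1+\gamma\gamma'|\ge\theta/3$, so every nonzero cosine other than that of $e_*$ has modulus at least $q^{-7}/6$. Hence $\Sigma\in\mathcal S(\Lambda)$ for small $\delta$. We take $n\ge p^2\omega^3$, that is, $\varepsilon\le q^{-15}$, and set $c_0\equiv p^2/q^{19}$.

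**Example 3.2** (Two signs). Let $d=\lfloor(p-3)/9\rfloor$, $m=4d$, $\Gamma_j=\{\pm1/\sqrt2\}$, and $\Lambda\le0.3$. Every nonzero cosine other than that of $e_*$ has modulus at least $1/3$, so $\Sigma\in\mathcal S(\Lambda)$ for small $\delta$. We take $n\ge p^9$ and set $c_0\equiv p^2/50$.

We next describe the effect of deleting null pairs. For $1\le i\le d$, call the entry $X_{i0}$ of a symmetric matrix a *hub*. Call the entries $X_{ij}$ with $1\le j\le m$, $j\ne i$, its *leaves*. A hub and its leaves form *row* $i$. A leaf with $j\le d$ is a *link* and belongs to two rows. A leaf with $j>d$ is *private*.

Hubs and leaves together are called *cells*. They are orthonormal coordinates on the space $\mathcal C$ of symmetric matrices supported on them. Put $z\equiv P_{\mathcal C}Z$ and $\psi_e\equiv P_{\mathcal C}\varphi_e$.

A null pair that meets $e_*$ has $\psi_e=0$. Every other null pair has $\varphi_e=\psi_e+O(\delta)$ for fixed $p$, and the equations $\langle X,\psi_e\rangle=0$ for these pairs are

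$$X_{i0}=0,\qquad X_{ij}=0\ \ (\text{links only}),\qquad X_{ij}=\gamma X_{i0}\ \ (\gamma\in\Gamma_j). \tag{3.1}$$

Deleting a pair of the third kind *ties* a leaf to a hub.

For $H\supseteq G$ let $T\equiv T_H\equiv L_H\cap\mathcal C$, the solution set of the equations of the deleted pairs. The ties divide the cells into connected components. On each component the solutions either vanish, or form a line spanned by a vector with no zero entry. In the first case the cells are *dead*. In the second they form a *cluster*.

Call a null pair *active* if $P_T\psi_e\ne0$. An active pair has not yet been deleted. Its deletion either *merges* two clusters or *kills* one, so the number of clusters drops by one. Deleting an inactive pair leaves $T$ unchanged. At $H=G$ all cells are dead.

By (2.7) and $T\subseteq L_H$,

$$x\equiv P_TX_H=P_T(Z+R_H). \tag{3.2}$$

Define the *score* of an active pair as $s_e\equiv|\langle x,P_T\psi_e\rangle|/|P_T\psi_e|$. If $\delta$ is small enough, independently of $n$, then

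$$\sqrt{\Delta_e(H)}=(1+O(\varepsilon))\,s_e+O(p^{-3}) \tag{3.3}$$

for all $H\supseteq G$ and all active $e$.

To see this, fix $p$ and let $Y\in L_H$ be a unit vector orthogonal to $T$. Then $P_{\mathcal C}Y$ is orthogonal to $T$ and satisfies the equations defining $T$ up to $O(\delta)$. These equations do not depend on $\delta$, so $|P_{\mathcal C}Y|=O(\delta)$ and $\langle Y,\varphi_e\rangle=O(\delta)$. Thus $P_{L_H}\varphi_e\to P_T\psi_e\ne0$ as $\delta\to0$. There are finitely many $H$ and $e$, and $|X_H|\le3p$, so (3.3) follows from (2.6). We fix such a $\delta$.

Let $E_A$ be the sum of squares of $x$ over a cluster $A$. A kill of $A$ has score $\sqrt{E_A}$. If hub $i$ lies in $A$ and its leaf $ij$ lies in another cluster $B$, and both have nonzero values, then the tie with ratio $\gamma$ has score

$$\frac{|x_{ij}-\gamma x_{i0}|}{(x_{ij}^2/E_B+\gamma^2x_{i0}^2/E_A)^{1/2}}.$$

Consequently, for $0<\vartheta\le1$,

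$$\exp(-\vartheta/2)\le\frac{x_{ij}}{\gamma x_{i0}}\le\exp(\vartheta/2)\quad\Longrightarrow\quad s_e\le\vartheta\min(E_A,E_B)^{1/2}. \tag{3.4}$$

In Sections 4 and 5 we show that in each example, with high probability,

$$\text{if the path passes through }G,\text{ then some step before }G\text{ costs more than }c_0. \tag{3.5}$$

This implies (B) and (C), as follows. For their second assertions take $\Lambda=1/\omega$ or $\Lambda=0.3$. Then $n\Lambda^2/p^2\to\infty$, so the path passes through $G$ by (2.2)–(2.4). By (3.5), the procedure stops before $G$ whenever $c\le c_0$.

For their first assertions, write $\varphi_*\equiv\varphi_{e_*}$. It is orthogonal to every null $\varphi_e$, so it lies in $L_H$ for all $H\supseteq G$. Thus $\langle X_H,\varphi_*\rangle=\langle Z+R_H,\varphi_*\rangle$. Put

$$X'\equiv X_H-\{\sqrt n\,\Lambda+\langle X_H,\varphi_*\rangle\}\,\varphi_*/|\varphi_*|^2.$$

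Then $X'\in L_H$ and $I+X'/\sqrt n\in L_{H-e_*}$. Since $|\varphi_*|\ge1$, (2.4), (2.5), and (2.8) give

$$\Delta_{e_*}(H)\le(1+O(\varepsilon))\,(\sqrt n\,\Lambda+C\ell+C\varepsilon p)^2<c_0$$

in the stated ranges of $n$. Hence no step from a graph $H\supseteq G$ costs more than $c_0$. By (3.5) the path misses $G$.

## 4. NEARLY QUADRATIC SAMPLE SIZES

We prove (3.5) for Example 3.1. The squared norm of $z$ is about $d^2/2$, and this amount must be paid for on the way to $G$. We shall show that cheap merges remain available until only polylogarithmically many clusters are left, so that almost all of it is paid in the last few active steps.

At these sample sizes the nonlinear term $R_H$ may be much larger than an individual cell. In particular it could destroy hubs, on which all merges depend. The very fine grids serve to tie most hubs to leaves while $R_H$ is still small.

Put $\nu\equiv q^{-6}$, and call the powers of two in $[\sqrt d,\,d/q]$ the *scales*. The conditional normality of each row of $Z$, Chernoff's bound, and a union bound show that the following hold with high probability.

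1. $0.45\,d^2\le|z|^2\le d^2$.
2. At most $Cd/q$ hubs and $Cd^2/q$ links of $Z$ have modulus below $1/q$.
3. In each row, every interval of length $2\nu$ contains at most $C\nu d$ leaves of $Z$.
4. For each $i>d/q$ and each scale $J$, at least $J/8$ indices $j\le J$ satisfy $Z_{ij}\operatorname{sgn}(Z_{i0})\ge1$.

The rest of the argument is deterministic. Suppose the path passes through $G$, and consider only times up to that point. Write $x^t,R^t,T_t$ for the objects attached to $H_t$. Let $D_t\equiv\operatorname{dev}(H_t)$ be the total cost of the first $t$ steps. Let $D_t'$ be the part due to steps that delete an active pair.

**The fit stays near the data.** First we show that

$$|x^t-z|\le2\sqrt{D_t'}+C\varepsilon\ell\,(\sqrt{D_t}+\sqrt p)+1. \tag{4.1}$$

For an active step $s$, let $g_s$ be a unit vector of $T_s$ orthogonal to $T_{s+1}$. These vectors are orthonormal, and $|z-P_{T_t}Z|^2=\sum_{s<t}\langle Z,g_s\rangle^2$. The score of step $s$ is $|\langle Z+R^s,g_s\rangle|$. By (3.2) and (3.3),

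$$|x^t-z|\le2\sqrt{D_t'}+1+\Big(\sum_{s<t}\langle R^s,g_s\rangle^2\Big)^{1/2}+|R^t|.$$

The last term is bounded by (2.8). For the sum we use the dyadic decomposition of Rademacher and Menshov. With $s_k\equiv2^k\lfloor s/2^k\rfloor$,

$$R^s=R^0+\sum_k(R^{s_k}-R^{s_{k+1}}),$$

where $O(\ell)$ values of $k$ occur. For fixed $k$, the distinct nonzero differences are increments of $R$ over non-overlapping subintervals of $[0,t]$. Apply Bessel's inequality to each increment, over the steps $s$ that share it. By (2.8), the sum of squares at level $k$ is at most $C\varepsilon^2D_t$. Likewise $R^0$ contributes at most $C\varepsilon^2p$. The triangle inequality gives (4.1).

Let $t(\tau)$ be the first time at which every active pair has score above $\tau$. This time exists, since no pair is active at $G$, and it is nondecreasing in $\tau$. For $\tau\ge q^{-7}d^{-1/2}$, each earlier step costs at most $4\tau^2$. There are at most $d^2$ active steps and $p^2$ steps in all. Since $\varepsilon\le q^{-15}$ and $p\le2q^9d$, (4.1) yields

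$$|x^{t(\tau)}-z|\le5\tau d. \tag{4.2}$$

**Most hubs survive.** For each scale $J$ put $t_J\equiv t(q\theta_J)$, and put $t_*\equiv t(q\theta)$. Let $t_J^+$ be $t_{2J}$, or $t_*$ if $J$ is the largest scale. We claim that

$$|Z_{i0}|\ge1/q\quad\text{and}\quad\tfrac12\le x^{t_*}_{i0}/Z_{i0}\le2\qquad\text{for all but }Cd/q\text{ rows }i. \tag{4.3}$$

Call a link $ij$ with $j\le J$ and $i>d/q$ *spoiled at scale $J$* if at least one of the following holds:

$$|x_{ij}^{t_J}-Z_{ij}|>\nu,\qquad|x_{ij}^{t_J^+}-Z_{ij}|>q^{-1/2},\qquad\operatorname{dist}(Z_{ij},\,x^{t_J}_{j0}\,\Gamma)\le\nu.$$

By (4.2), the squared distance from $x$ to $z$ is at most $25q^{-14}J^2$ at time $t_J$, and at most $25q^{-4}d^2$ at time $t_*$. The largest scale is at least $d/(2q)$. So each of the first two conditions holds for at most $CJd/q^2$ links. The same bound holds for the third, by property 3 and $|\Gamma|\le Cq^3\ln q$.

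Hence at each of the $O(\ell)$ scales, at most $Cd/q^2$ rows have more than $J/10$ spoiled links. Discard these rows. Discard also the rows with $i\le d/q$, those with $|Z_{i0}|<1/q$, and those with $|x_{i0}^{t_J}-Z_{i0}|>q^{-2}$ at the smallest scale. That scale is at most $2\sqrt d$, so there are at most $100q^{-10}d$ rows of the last kind. In all, at most $Cd/q$ rows are discarded.

Fix a remaining row $i$. At the smallest scale, $x_{i0}/Z_{i0}=1+O(1/q)$. Suppose that $x_{i0}/Z_{i0}\in[\frac12,2]$ at time $t_J$. By property 4 there is an unspoiled link $ij$ with $j\le J$ and $Z_{ij}\operatorname{sgn}(Z_{i0})\ge1$. At time $t_J$ both cells have nonzero values, and

$$1/(4\ell)\le x_{ij}/x_{i0}\le4q\ell.$$

If the link were a cluster by itself, (3.4) would give an active pair of score at most $\theta_j|x_{ij}|\le q\theta_J$. This contradicts the definition of $t_J$. So the link is tied to hub $i$ or to hub $j$. A tie to hub $j$ would put $x_{ij}$ in $x_{j0}\Gamma$, and the link would be spoiled. It is therefore tied to hub $i$.

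Ties persist, so

$$x_{i0}^{t_J^+}/x_{i0}^{t_J}=x_{ij}^{t_J^+}/x_{ij}^{t_J}=1+O(q^{-1/2}).$$

A product of $O(\ell)$ such factors is $1+o(1)$. Thus (4.3) follows by induction on the scale.

**Most pairs of hubs can be merged.** Call hubs $i,i'>d/q$ *joined* if at time $t_*$ the link $ii'$ is tied to one of them. Then

$$\text{all but }Cd^2/q\text{ pairs of hubs are joined.} \tag{4.4}$$

Indeed, by property 2, (4.2), and (4.3), for all but $Cd^2/q$ pairs we have $i,i'>d/q$, and both $|x_{i0}|$ and $|x_{ii'}|$ lie in $[1/(2q),2\ell]$ at time $t_*$. If such a link were a cluster by itself, (3.4) would give a score of at most $2\ell\theta\le q\theta$. This contradicts the definition of $t_*$.

**Many clusters imply a cheap step.** Consider any time $t\ge t_*$ at which there are $M\ge1$ clusters. Let $\tau$ be the smallest active score, and suppose $\tau>0$. We claim that

$$M\le\ell^6+\frac{Cd^2}{\ell^2\tau^2}. \tag{4.5}$$

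Call a cluster *large* if it contains at least $d/\ell^6$ hubs, *rich* if $E_A\ge\ell^2\tau^2/4$, and *poor* if it is neither. There are at most $\ell^6$ large clusters. By (2.8), $|R^t|\le Cd/q^6$, so $|x|^2\le2d^2$ and there are at most $8d^2/(\ell\tau)^2$ rich clusters.

In this example every cell has a one-term equation in (3.1), so every cluster can be killed and has $E_A\ge\tau^2$. It therefore suffices to show that the sum $E$ of $E_A$ over the poor clusters is at most $Cd^2/\ell^2$.

Sort the hubs with $|x_{i0}|\ge1/d$ into $O(\ell^2)$ bins, according to the sign of $x_{i0}$ and to intervals of length $1/\ell$ for $\ln|x_{i0}|$. Suppose that two joined hubs $i,i'$ share a bin but lie in different clusters. Say the link is tied to $i$, so that $x_{ii'}=\gamma x_{i0}$ with $\gamma\in\Gamma$. The tie to $i'$ with the same ratio $\gamma$ is then active, and (3.4) applies with $\vartheta=2/\ell$. So both clusters are rich.

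By (4.4) and $q=\ell^{12}$, all but $Cd/\ell^6$ hubs are joined to all but $d/\ell^6$ others. If such a hub lies in a poor cluster and in a bin, every other hub in that bin is in the same cluster or is not joined to it. That bin then has at most $2d/\ell^6$ members. It follows that at most $Cd/\ell^4$ hubs in poor clusters have $|x_{i0}|\ge1/d$.

Let $\Omega$ consist of the rows of these hubs and of the links between hubs that are not joined. Then $\Omega$ has at most $Cd^2/\ell^4$ cells. By (2.4), the part of $Z$ on $\Omega$ has norm at most $Cd/\ell$.

A cell of a poor cluster outside $\Omega$ is a hub with $|x_{i0}|<1/d$, or a link tied to such a hub. Its value is at most $q^2/d$ in modulus, so the part of $x$ on all these cells has norm at most $q^2$.

By (3.2), the restriction $x_{\rm poor}$ of $x$ to the poor clusters is an orthogonal projection of $Z+R^t$. Hence

$$E=\langle x_{\rm poor},Z+R^t\rangle\le\sqrt E\,(Cd/\ell+|R^t|)+q^2|z|.$$

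This gives $E\le Cd^2/\ell^2$ and proves (4.5).

**The expensive step.** The active steps before $t_*$ cost at most $4d^2/q^4$ in total. By (4.5) and (3.3), a later active step taken from $M\ge2\ell^6$ clusters costs at most $Cd^2/(\ell^2M)$. Each value of $M$ occurs for only one active step, so these steps cost at most $Cd^2/\ell$ in total.

On the other hand, at $G$ we have $x=0$ and $D_t\le2p^2$. By (4.1) and property 1, the active steps cost at least $d^2/10$ altogether. Hence one of the active steps taken from fewer than $2\ell^6$ clusters costs at least

$$\frac{d^2}{22\,\ell^6}>\frac{p^2}{q^{19}}=c_0.$$

This proves (3.5) for Example 3.1, and with it (B).

## 5. THE EXACT ORDER IN LARGE SAMPLES

We now prove (3.5) for Example 3.2. Let $n/p^3\to\infty$. Then the total variation distance tends to zero between $Z$ and a symmetric matrix with independent centered normal entries, of variance 1 off the diagonal and 2 on it (Bubeck et al. [2, Theorem 4]; see also [8]). We may therefore treat the cells of $Z$ as i.i.d. $\mathcal N(0,1)$.

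In this section scores are computed with $Z$ in place of $x$. By (2.8), (3.2), and (3.3), $\sqrt{\Delta_e}$ differs from the score by $O(p^{-5/2})$. So whenever the path deletes an active pair, its score exceeds the smallest active score by at most $\eta\equiv Cp^{-5/2}$.

Give each leaf *weight* 1 and *size* $|Z_{ij}|$. Give each hub weight 2 and size $|Z_{i0}|/\sqrt2$. Put $\kappa\equiv\sqrt{2/\pi}$ and $a_0\equiv d^{-2/5}$. Call a link *strong* if its size is at least $\sqrt{1.5\ln d}$. With high probability the following hold.

1. All sizes lie in $[d^{-9/4},\sqrt{5\ln d}\,]$, and $o(d)$ hubs have size below $d^{-1/20}$.
2. Each row has at most $Ca_0d$ cells of size below $a_0$. For every $a\in[a_0,1]$, it has at least $ad/C$ private leaves with size in $[a/4,a/2]$.
3. Uniformly over rows, the sizes of the private leaves sum to $(3\kappa+o(1))d$, and all sizes sum to $(4\kappa+o(1))d$.
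4. Any two disjoint sets of at least $d^{0.95}$ hubs each are connected by a strong link.

The first three follow from Chernoff and union bounds. For the fourth, a link is strong with probability at least $d^{-0.8}$, so the failure probability is at most $4^d\exp(-d^{1.1})$. Again suppose that the path passes through $G$.

**Signs are chosen correctly.** Let $w_A$ be the total weight of a cluster $A$ and $y_A$ its weighted mean size. The line of $A$ is spanned by a vector with entries $\pm1$ on leaves and $\pm\sqrt2$ on hubs. We claim that these signs can always be taken to be those of $Z$.

This is true initially. While it is true, a kill of $A$ has score $\sqrt{w_A}\,y_A$. If a leaf in one cluster has a hub in another, the two corresponding ties have scores

$$\Big(\frac{w_Aw_B}{w_A+w_B}\Big)^{1/2}|y_A-y_B|\qquad\text{and}\qquad\Big(\frac{w_Aw_B}{w_A+w_B}\Big)^{1/2}(y_A+y_B). \tag{5.1}$$

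The first tie preserves the agreement of signs. (Its squared score is the clustering criterion of Ward [13].) The second score is larger by at least $d^{-9/4}>\eta$, so the second tie is never chosen. This proves the claim.

**Few hubs die cheaply.** Suppose that a cluster $A$ with $k\ge1$ hubs is killed with score $s=\sqrt{w_A}\,y_A$. Note that $2\le w_A\le5kd$.

First let $s\ge a_0$, and put $a=\min(s,1)$. Take a private leaf of a hub of $A$ with size $y\in[a/4,a/2]$. If it were not in $A$, it would be a cluster by itself. It could then be merged with $A$ at score at most

$$|y-y_A|\le s/\sqrt2<s-\eta,$$

which is impossible. So all such leaves are in $A$. Property 2 gives $w_Ay_A\ge kda^2/C$, and hence $s\ge\sqrt d\,a^2/C$. If $s<1$, this forces $s\le C/\sqrt d<a_0$, a contradiction. Thus $s\ge\sqrt d/C$.

Next let $s<a_0$, and put $Y=w_Ay_A$. By property 2, $w_A\le Cka_0d+Y/a_0$. Hence

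$$Y^2=s^2w_A\le Cka_0^3d+a_0Y,$$

so $Y\le Ckd^{-1/10}$. At least half of the hubs of $A$ then have size below $d^{-1/20}$. By property 1, such kills remove only $o(d)$ hubs altogether.

**Strong links survive.** A strong link of size $y$ is never killed on its own while one of its hubs lies in a cluster $A$. Indeed, the kill has score $y$, while property 1 gives $|y-y_A|\le y-d^{-9/4}<y-\eta$. A larger cluster that contains the link also contains one of its hubs. So a strong link is alive as long as both of its hubs are.

**One cluster collects almost everything.** Every hub dies by the time $G$ is reached, so some active step has score above $d^{1/4}$. Consider the state just before the first such step. Only $o(d)$ hubs are dead. No leaf is a cluster by itself, since it would offer a score of at most $\sqrt{5\ln d}$.

By property 4, the strong links connect a set $B$ of $d-o(d)$ live hubs. (If all components had fewer than $d^{0.95}$ hubs, a union of components would violate that property. A component with at least $d^{0.95}$ hubs misses fewer than $d^{0.95}$ live hubs.)

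From this time on, a cluster with $k$ hubs contains all their $3kd$ private leaves and at most $kd$ links. By property 3,

$$(3/4-o(1))\,\kappa\le y_A\le(4/3+o(1))\,\kappa.$$

Hence any two clusters satisfy $|y_A-y_{A'}|\le0.8\,y_A$. By (5.1), a cluster is never killed while it can be merged with another.

Consider the first kill of a cluster $A$ that meets $B$. If $A$ did not contain $B$, a live strong link would allow a merge. So $A\supseteq B$, and $w_Ay_A\ge(3\kappa-o(1))d^2$. The total weight of all cells is $(7/2+o(1))d^2$. The squared score of this kill is therefore at least

$$(1-o(1))\,\frac{9\kappa^2}{7/2}\,d^2=(1-o(1))\,\frac{4}{63\pi}\,p^2.$$

Since $4/(63\pi)>1/50$, this proves (3.5) for Example 3.2, and with it (C).

## 6. CHOOSING THE SIGNIFICANCE LEVEL AND THE SAMPLE SIZE

First, suppose that each edge is tested at an individual level $\alpha'$ against the $\chi_1^2$ distribution. If $\alpha'\ge\exp(-p^2/100)$, then $c\le p^2/50$. By (C), there is then a fixed $\Sigma\in\mathcal S(0.3)$ with

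$$\liminf_{n\to\infty}\Pr[\tilde G_c\not\subseteq G]\ge1-o(1)\qquad(p\to\infty). \tag{6.1}$$

Conversely, by (A), the value $c=2p^2/\beta$ keeps the limiting error rate at most $\beta$ for every $\Sigma$. Thus the individual level needed for a fixed overall level is $\exp(-\Theta(p^2))$. The Šidák correction used by SIN is of order $p^{-2}$.

It matters here that edges are deleted one at a time. The variant in [5, §1] that deletes all non-significant edges at once returns a subgraph of its first-stage graph. With the Šidák correction, it inherits the error control of SIN.

Second, backward search with BIC corresponds to $c=\frac{n}{n+1}\ln(n+1)$. By (C), it retains a false edge with high probability, for some $\Sigma\in\mathcal S(0.3)$, at every sample size in the range

$$p^9\le n\le\exp(p^2/50)-1. \tag{6.2}$$

By (A), for large $p$ it succeeds on all of $\mathcal S(0.3)$ with probability at least $1-\beta$ once $n\ge\exp(3p^2/\beta)$. On the same class, thresholding needs only $p+O(\ln p)$ observations.

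Third, let $n^*(p,\Lambda)$ be the least sample size from which onward the backward path contains $G$ with probability at least $1/2$, for every $\Sigma\in\mathcal S(\Lambda)$. No stopping rule, even one that knows $G$, can be reliable from a smaller sample size onward. For large $p$, statements (A)–(C) give

$$\frac{p^2}{\omega^2\Lambda^2}\le n^*(p,\Lambda)\le\frac{Cp^2}{\Lambda^2}\qquad(\Lambda\le\omega^{-3}), \tag{6.3}$$

and $\omega^2$ may be replaced by 60 when $\Lambda\le p^{-4}$. At $\Lambda=\omega^{-3}$, the requirement (6.3) is $p^{2+o(1)}$, whereas (1.1) is $(1+o(1))p$.

## 7. CONCLUDING REMARKS

We have determined the worst-case order of the critical value needed by unrestricted backward stepwise selection and, for small $\Lambda$ and up to logarithms, its sample size requirement. The guarantees for SIN cannot be improved by refitting after each deletion of the least significant edge. A least significant deletion removes as little of the fitted noise as possible. In our examples, the noise from nearly $p^2$ degrees of freedom is thereby saved for the last few tests.

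The covariance matrices in the examples are close to singular, and we have not quantified how close. The powers of $\ln p$ in (B) are large and have not been optimized, so the results are asymptotic in nature. We have not proved the lower bound in (6.3) for constant $\Lambda$. Nor have we treated searches that are restricted to decomposable graphs or that allow deleted edges to return.

## REFERENCES

1. R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao, *Valid post-selection inference*, Ann. Statist. **41** (2013), 802–837.
2. S. Bubeck, J. Ding, R. Eldan, and M.Z. Rácz, *Testing for high-dimensional geometry in random graphs*, Random Structures Algorithms **49** (2016), 503–532; arXiv:1411.5713.
3. C. Couvreur and Y. Bresler, *On the optimality of the backward greedy algorithm for the subset selection problem*, SIAM J. Matrix Anal. Appl. **21** (2000), 797–808.
4. K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.
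5. M. Drton and M.D. Perlman, *A SINful approach to model selection for Gaussian concentration graphs*, preprint, University of Washington, 2003.
6. M. Drton and M.D. Perlman, *Multiple testing and error control in Gaussian graphical model selection*, Statist. Sci. **22** (2007), 430–449.
7. D. Edwards, *Introduction to Graphical Modelling*, second ed., Springer-Verlag, New York, 2000.
8. T. Jiang and D. Li, *Approximation of rectangular beta-Laguerre ensembles and large deviations*, J. Theoret. Probab. **28** (2015), 804–847.
9. C. Johnson, A. Jalali, and P. Ravikumar, *High-dimensional sparse inverse covariance estimation using greedy methods*, Proceedings of AISTATS, 2012.
10. S.L. Lauritzen, *Graphical Models*, Oxford University Press, New York, 1996.
11. R. Mundry and C.L. Nunn, *Stepwise model fitting and statistical inference: turning noise into signal pollution*, Amer. Naturalist **173** (2009), 119–123.
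12. W.J. Su, *When is the first spurious variable selected by sequential regression procedures?*, Biometrika **105** (2018), 517–527.
13. J.H. Ward, *Hierarchical grouping to optimize an objective function*, J. Amer. Statist. Assoc. **58** (1963), 236–244.
14. N. Wermuth, *Model search among multiplicative models*, Biometrics **32** (1976), 253–263.
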